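# Locality Ratios of Efficiently Searchable Neighborhoods in Boolean Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neighborhood that can be searched in polynomial time and whose local optima are near-optimal yields an approximation algorithm. We ask how good the local optima of such a neighborhood can be, if it may be arbitrarily large but may not depend on the weights. Assuming NP ⊄ P/poly, we answer this question for every weighted maximum constraint satisfaction problem defined by finitely many Boolean predicates. Either the problem is solvable in polynomial time, or the supremum of the attainable guarantees is an explicit constant, which neighborhoods of polynomial size already approach. The constant is 1/2 for MAX CUT, 1/3 for MAX DICUT, and 2/3 for MAX $k$SAT with $k\ge2$ and unit clauses allowed. In particular, under the same assumption, no such neighborhood for MAX CUT has a better guarantee than the flip neighborhood. The bounds persist if the neighborhood is only searched by a polynomial-time approximation scheme.

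## 1. Introduction

Let $\Gamma$ be a finite set of nonconstant Boolean predicates of arity at most $k$. A *constraint* applies a predicate from $\Gamma$ to a tuple of distinct variables. An instance of MAX CSP($\Gamma$) on $n$ variables gives each constraint $e$ a rational weight $c_e\ge0$. The goal is to find an assignment $x\in\{0,1\}^n$ that maximizes the weight $c(x)$ of the satisfied constraints. MAX CUT, MAX DICUT, and MAX $k$SAT are of this form.

The problem is solvable in polynomial time if the zero vector satisfies all predicates, if the all-ones vector does, or if all predicates are supermodular. In every other case it is NP-hard, and we call $\Gamma$ *hard* (Creignou 1995; Khanna et al. 2001; see Cohen et al. 2005 for this formulation).

A *neighborhood function* $N$ specifies, for every $n$ and every $x\in\{0,1\}^n$, a set $N(x)\subseteq\{0,1\}^n$ containing $x$. The assignment $x$ is *locally optimal* if $c(z)\le c(x)$ for all $z\in N(x)$. It is a *$\delta$-local optimum* if $c(z)\le(1+\delta)c(x)$ for all such $z$. We call $N$ *efficiently searchable* if a polynomial-time algorithm, given $c$ and $x$, returns a better neighbor or correctly reports that none exists. The *locality ratio* of $N$ is the largest $\alpha$ such that, in every instance, every local optimum has at least $\alpha$ times the optimal value.

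This is the model of Orlin, Punnen, and Schulz (2004), with all constraints on $n$ variables as the ground set. It places no bound on the size of $N(x)$, so it includes very large-scale neighborhoods that are searched by flows, matchings, or dynamic programming (Ahuja et al. 2002). It does require that $N$ be independent of $c$, and thus of which weights are zero. Some such requirement is needed, since otherwise the output of any algorithm could be declared a neighbor. It excludes weight-dependent rules like that of Kernighan and Lin. Neighborhoods that depend on an underlying graph are covered, provided they are defined for complete graphs with nonnegative weights.

Orlin et al. (2004, Theorem 4.3) showed that an efficiently searchable neighborhood yields a polynomial-time algorithm whose guarantee is arbitrarily close to its locality ratio. This raises the question of how much their theorem can deliver. *For a given problem, what is the best locality ratio of any efficiently searchable neighborhood?* For MAX CUT, flipping single variables gives 1/2 (Sahni and Gonzalez 1976), whereas semidefinite programming gives 0.878 (Goemans and Williamson 1995). One might expect a well-designed exponential neighborhood to close part of this gap. We show that none does, unless NP ⊆ P/poly.

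**Related Work.** Papadimitriou and Steiglitz (1977) proved that no efficiently searchable neighborhood for the general traveling salesperson problem has a constant guarantee, unless P = NP. That problem, however, has no constant-factor approximation of any kind. For the problems considered here, we know of no earlier bound on all efficiently searchable neighborhoods beyond those inherited from hardness of approximation.

More is known about Hamming balls, which underlie the class GLO of Ausiello and Protasi (1995). Khanna et al. (1998) showed that radius $o(n)$ gives only the ratio 2/3 for clauses of length exactly two, while a *nonoblivious* search, which uses a modified objective function, gives 3/4. Alimonti (1997) obtained 2/5 for MAX DICUT by nonoblivious search. Feige, Mirrokni, and Vondrák (2011) obtained 1/3 for nonnegative submodular functions, including directed cuts, from flips and complementation. Garvardt et al. (2024) studied the parameterized hardness of searching Hamming balls for cut problems.

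Two ideas in our proof come from elsewhere. Hiding a random partition from an algorithm is the method behind the oracle lower bounds of Feige et al. (2011). Embedding a hard problem in a shattered set is the method of Papadimitriou, Schapira, and Singer (2008) for mechanisms that optimize over a fixed range; see also Daniely, Schapira, and Shahaf (2015). In our setting, however, a shattered set does not suffice, because the algorithm only has to compare the neighbors with the current solution. In MAX CUT, for example, the neighborhood that moves any subset of one side to the other shatters that side. Yet by submodularity it contains a better cut only if one of its single flips is better.

**Our Results.** For each hard $\Gamma$ we define a constant $\rho(\Gamma)$. It is the value of a linear program with finitely many variables and a two-parameter family of inequalities. In Section 2 we give, for every $\varepsilon>0$, an explicit neighborhood of size polynomial in $n$ and $1/\varepsilon$ with locality ratio at least $\rho(\Gamma)-\varepsilon$. In Section 3 we prove that no efficiently searchable neighborhood exceeds $\rho(\Gamma)$, unless NP ⊆ P/poly. Under this assumption, therefore, exponential neighborhoods do not raise the supremum of the guarantees for any of these problems.

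In Section 4 we compute the following values.

| Problem | Predicates | $\rho(\Gamma)$ |
|---|---|---|
| MAX CUT | $z_1\oplus z_2$ | 1/2 |
| MAX DICUT | $z_1\wedge\neg z_2$ | 1/3 |
| MAX $k$SAT, $k\ge2$ | clauses with at most $k$ literals | 2/3 |
| MAX E2SAT | clauses with exactly two literals | 3/4 |
| MAX E3AND | conjunctions of exactly three literals | 2/15 |

Thus, unless NP ⊆ P/poly, Alimonti's nonoblivious search has a better guarantee than every efficiently searchable neighborhood for MAX DICUT. Section 4 also treats approximate neighborhood search, an unconditional bound for neighborhoods of subexponential size, and VERTEX COVER.

## 2. A Near-Optimal Neighborhood of Polynomial Size

Throughout, $\Gamma$ is hard. We call it *symmetric* if every predicate is unchanged when all its arguments are complemented. We write $\bar f$ for the multilinear extension of a predicate $f$, and $\|\cdot\|$ for the $\ell_1$-norm.

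To motivate the definition of $\rho(\Gamma)$, consider a current assignment $x$ and a target $y$. Variable $i$ has *type* $ab$ if $x_i=a$ and $y_i=b$. A *profile* is a vector $p=(p_{00},p_{01},p_{10},p_{11})\in[0,1]^4$, where $p_{ab}$ stands for the fraction of ones among the variables of type $ab$. The profiles $\hat x$ and $\hat y$ are given by $\hat x_{ab}=a$ and $\hat y_{ab}=b$. A profile is *blind* if $p_{00}=p_{01}$ and $p_{10}=p_{11}$, so that it can be produced without knowing $y$.

A *pattern* is a triple $\tau=(f,u,v)$, where $f\in\Gamma$ and $u,v$ are inputs of $f$. Put
$$F_\tau(p):=\bar f(p_{u_1v_1},p_{u_2v_2},\dots).$$
A *template* is a sum $\Phi=\sum_\tau w_\tau F_\tau$ with specified weights $w_\tau\ge0$. It is a *trap* if

- (T1) $\Phi(p)\le\Phi(\hat x)$ for every blind profile $p$, and
- (T2) $(1-2a)\,\partial_{ab}\Phi(\hat x)\le0$ for all $a,b\in\{0,1\}$.

We define
$$\rho(\Gamma):=\inf\{\Phi(\hat x):\ \Phi\text{ is a trap with }\Phi(\hat y)=1\}.$$

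Let $d(p):=\|p-\hat x\|$ if $\Gamma$ is not symmetric. If it is, every template satisfies $\Phi(\mathbf 1-p)=\Phi(p)$, and we let $d(p):=\min\{\|p-\hat x\|,\|\mathbf 1-p-\hat x\|\}$. By Taylor's theorem, (T2) implies
$$\Phi(p)\le\Phi(\hat x)+O(d(p)^2),\tag{2.1}$$
with a constant that depends only on $k$ and the total weight.

The next lemma says that the constraints satisfied by an assignment determine it, up to symmetry. For $r_0,r_1\in[0,1]$, let
$$R(r_0,r_1):=\sum_{f\in\Gamma}\ \sum_{u:f(u)=1}\bigl(1-\bar f(r_{u_1},r_{u_2},\dots)\bigr).$$

**Lemma 2.1.** *(a) For each $a\in\{0,1\}$, some predicate has a satisfying input that becomes falsifying when one entry equal to $a$ is flipped.*

*(b) There is $\kappa_0>0$ such that $R(r_0,r_1)\ge\kappa_0(r_0+1-r_1)$ if $\Gamma$ is not symmetric, and $R(r_0,r_1)\ge\kappa_0\min\{r_0+1-r_1,\ 1-r_0+r_1\}$ if it is.*

*Proof.* Some predicate rejects the all-ones vector. A monotone path from one of its satisfying inputs to that vector proves (a) for $a=0$. The case $a=1$ is analogous.

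By (a), $R(r_0,r_1)\ge2^{1-k}\max\{r_0,1-r_1\}$ whenever $r_0\le1/2\le r_1$. If $r_0,r_1<1$, a predicate that rejects the zero vector makes $R$ positive. If $r_0,r_1>0$, so does one that rejects the all-ones vector. Hence the only possible zero besides $(0,1)$ is $(1,0)$. It is a zero exactly when $\Gamma$ is symmetric, and then $R(1-r_0,1-r_1)=R(r_0,r_1)$. Compactness gives (b). □

Let $\Phi_0$ be the template with weights $w_{(f,u,v)}=f(u)$. It is maximized at $\hat x$ and is therefore a trap. Averaging over $v$ and using multilinearity, we obtain
$$\Phi_0(\hat x)-\Phi_0(p)\ \ge\ R\Bigl(\frac{p_{00}+p_{01}}2,\frac{p_{10}+p_{11}}2\Bigr)\ \ge\ \frac{\kappa_0}2\,d(p).\tag{2.2}$$

Figure 1 describes our neighborhood. It combines flips with the standard $k$-wise independent sample space (see Alon, Babai, and Itai 1986).

> **Input:** An assignment $x\in\{0,1\}^n$ and a power of two $q\ge n$.
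>
> **Output:** The members of $N_q(x)$.
>
> Step 1: List $x$ and the $n$ assignments $x^i$ obtained by flipping one variable $i$.
>
> Step 2: Label the elements of GF($q$) by $0,\dots,q-1$, and identify the variables with distinct elements.
>
> Step 3: For every polynomial $\psi$ over GF($q$) of degree less than $k$, and all $t_0,t_1\in\{0,\dots,q\}$, list the assignment $z$ with $z_i=1$ if and only if $\psi(i)<t_{x_i}$.

FIGURE 1. The neighborhood $N_q$

**Theorem 2.2.** *If $\Gamma$ is hard, every local optimum with respect to $N_q$ has at least $\rho(\Gamma)-O(q^{-1/2})$ times the optimal value. Hence a locality ratio of at least $\rho(\Gamma)-\varepsilon$ is attained by a neighborhood that can be listed in time polynomial in $n$ and $1/\varepsilon$.*

*Proof.* Scale the total weight to 1. Let $x$ be locally optimal and $y$ optimal. A random assignment shows that $c(y)\ge2^{-k}$. Let $w_{(f,u,v)}$ be the total weight of the constraints with predicate $f$ whose arguments are $u$ under $x$ and $v$ under $y$. The resulting template has $\Phi(\hat x)=c(x)$ and $\Phi(\hat y)=c(y)$. It satisfies (T2), because
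$$(1-2a)\,\partial_{ab}\Phi(\hat x)=\sum_{i\text{ of type }ab}\bigl(c(x^i)-c(x)\bigr)\le0 .$$

If $p_{ab}=t_a/q$ for all $a,b$, then $\Phi(p)$ is the average value of the neighbors listed for $t_0,t_1$, so $\Phi(p)\le\Phi(\hat x)$. Every blind profile is within $O(1/q)$ of one of these. Together with (2.1), this gives
$$\Phi(p)-\Phi(\hat x)\le O\bigl(\min\{1/q,\ d(p)^2\}\bigr)\le O(q^{-1/2})\,d(p)$$
for all blind $p$. By (2.2), adding $O(q^{-1/2})$ times $\Phi_0$ turns $\Phi$ into a trap. Therefore $c(x)+O(q^{-1/2})\ge\rho(\Gamma)c(y)$. Finally, $N_q(x)$ has $O(q^{k+2})$ members. □

## 3. Negative Results

We now show that Theorem 2.2 cannot be improved, even if the search algorithm only has to detect large improvements.

**Theorem 3.1.** *Let $\Gamma$ be hard, and let $N$ have locality ratio $\alpha>\rho(\Gamma)$. Unless NP ⊆ P/poly, there is $\delta>0$ such that no polynomial-time algorithm, given $c$ and $x$, distinguishes the case that $x$ is locally optimal from the case that $x$ is not a $\delta$-local optimum.*

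The idea is that $N$ must escape a trap whose target is hidden at random, which forces it to contain moves that set many variables freely. We adjust the weights until the best such move ties with $x$. A hard instance placed on the free variables then decides the tie.

We start from the gap version of the dichotomy theorem (Khanna et al. 2001), and include a short derivation of the form we need. For a nonempty list $H$ of constraints, $H(z)$ denotes the fraction that $z$ satisfies.

**Lemma 3.2.** *There is $\gamma>0$ such that it is NP-hard, given $H$ and a rational $K\in[0,1]$, to distinguish $\max_zH(z)\ge K+\gamma$ from $\max_zH(z)\le K-\gamma$.*

*Proof.* For MAX CUT this follows from Håstad (2001). For general $\Gamma$, introduce $4k$ auxiliary variables with a reference assignment of $2k$ zeros and $2k$ ones. Let $H_0$ list all constraints on them that this assignment satisfies.

Consider any assignment that satisfies $H_0$, and let $r_a$ be a majority value among the variables with reference value $a$. Then $R(r_0,r_1)=0$. By Lemma 2.1(b), $(r_0,r_1)=(0,1)$, possibly after complementing in the symmetric case. By Lemma 2.1(a), no variable can then deviate from its reference value. The auxiliary variables can thus serve as constants.

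With constants, Lemma 2.1(a) provides the functions $z_i$ and $1-z_i$. A predicate that is not supermodular provides a function of $z_i,z_j$ in which $z_iz_j$ has coefficient $-1$ or $-2$. A bounded number of these functions sum to $z_i+z_j-2z_iz_j$ plus a constant. Take such a list for each edge of a MAX CUT instance, and add more copies of $H_0$ than there are constraints in these lists. The total length is linear in the number of edges, and the optimum is the maximum cut plus a known number. □

Our second tool describes what an arbitrary neighborhood can do against a random target. For even $m$, associate with each of four *symbols* $s$ a set of strings and a set of pairs.

| $s$ | $Q_s(m)$ | $\Omega_s$ |
|---|---|---|
| $\mathsf 0$ | $\{0^m\}$ | $\{(0,0)\}$ |
| $\mathsf 1$ | $\{1^m\}$ | $\{(1,1)\}$ |
| $\mathsf M$ (mixed) | $\{0^{m/2}1^{m/2}\}$ | $\{(r,r):0\le r\le1\}$ |
| $\mathsf F$ (free) | $\{0,1\}^m$ | $[0,1]^2$ |

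A *shape* is a pair $\sigma=(\sigma_0,\sigma_1)$ of symbols, and $\Omega_\sigma:=\Omega_{\sigma_0}\times\Omega_{\sigma_1}$ is a set of profiles. For a set $\mathcal S$ of shapes, let $\Omega(\mathcal S)$ consist of the blind profiles and the members of all $\Omega_\sigma$ with $\sigma\in\mathcal S$.

Fix $x$. Let $\mathcal S(m)$ be the set of shapes $\sigma$ with the following property: there are tuples $T_0,T_1$ of $m$ distinct variables each, with $x=a$ on $T_a$, such that the projection of $N(x)$ onto $(T_0,T_1)$ contains $Q_{\sigma_0}(m)\times Q_{\sigma_1}(m)$. This set can only shrink as $m$ grows.

Suppose that $V_a$ is a set of variables on which $x=a$, bisected into halves $V_{a0}$ and $V_{a1}$, for $a=0,1$. The profile $p(z)$ of an assignment $z$ records its fraction of ones on each $V_{ab}$. In particular, $p(x)=\hat x$.

**Lemma 3.3.** *For every $\eta\in(0,1/4)$ there is an integer $D$ with the following property. Let $m$ be even, let $|V_1|=Dm$ and $|V_0|=D^2m$, and let $z^\circ$ be any assignment. Then $V_0$ and $V_1$ can be bisected so that*

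*(a) $p(z)$ is within $4\eta$ of $\Omega(\mathcal S(m))$ for every $z\in N(x)$, and*

*(b) $|p_{a0}(z^\circ)-p_{a1}(z^\circ)|\le\eta$ for $a=0,1$.*

*Proof.* A string on a bisected block has *kind* $\mathsf F$ if its densities on the two halves differ by more than $\eta$. Otherwise it has kind $\mathsf 0$, $\mathsf 1$, or $\mathsf M$, according as its overall density is at most $\eta$, at least $1-\eta$, or in between. The two densities of a string of kind $s$ form a pair within $2\eta$ of $\Omega_s$.

Put $\beta:=\eta^2/8$. Under a uniformly random bisection of a block of size $\ell$, a fixed string has kind $\mathsf F$ with probability at most $2e^{-2\beta\ell}$, by the inequality of Hoeffding (1963) for sampling without replacement.

We first treat a single block. We claim that there is $\xi\in(0,\eta/2]$ for which the following holds when $\ell$ is large and $m\le\xi\ell$.

> (∗) If $\mathcal Z\subseteq\{0,1\}^\ell$ contains a string of kind $s$ with probability at least $e^{-\beta\ell}$, then its projection onto a random tuple of $m$ distinct positions contains $Q_s(m)$ with probability at least $\xi^m$.

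If $s=\mathsf F$, the union bound gives $|\mathcal Z|\ge e^{\beta\ell}/2$. A family *shatters* a set of positions if its projection contains every string on them. By Sauer (1972) and Shelah (1972), a family that shatters no set of more than $j$ positions has at most $(e\ell/j)^j$ members. For small $\xi$, therefore, $\mathcal Z$ shatters at least $2\xi\ell$ positions. If $s\ne\mathsf F$, some string in $\mathcal Z$ takes each value required by $Q_s(m)$ in at least $\eta\ell\ge2\xi\ell$ positions. In either case, each successive entry of the tuple is suitable with probability at least $(2\xi\ell-m)/\ell\ge\xi$. This proves (∗).

Now let $\ell_a:=|V_a|$. Choose $D$ so large that, for every $m$, (∗) applies to both blocks and
$$2^{\ell_1}e^{-\beta\ell_0}\le\tfrac1{40},\qquad \tfrac1{40}\,\xi^m\ge e^{-\beta\ell_1},\qquad 4e^{-2\beta\ell_1}<\tfrac15 .$$
Bisect the blocks independently at random. Suppose that, with probability at least $1/20$, some neighbor has kind $\sigma_0$ on $V_0$ and kind $\sigma_1$ on $V_1$. We show that $\sigma\in\mathcal S(m)$.

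For a string $u$ on $V_1$, let $\mathcal Z_u$ be the set of restrictions to $V_0$ of the neighbors that equal $u$ on $V_1$. Call $u$ *rich* if $\mathcal Z_u$ contains a string of kind $\sigma_0$ with probability at least $e^{-\beta\ell_0}$. The strings that are not rich account for probability at most $1/40$ in total. So with probability at least $1/40$, some rich string has kind $\sigma_1$.

For an $m$-tuple $T_0$ in $V_0$, let $\mathcal R(T_0)$ be the set of $u$ for which the projection of $\mathcal Z_u$ onto $T_0$ contains $Q_{\sigma_0}(m)$. By (∗), each rich $u$ lies in $\mathcal R(T_0)$ for at least a fraction $\xi^m$ of the tuples. By averaging, there is $T_0$ such that $\mathcal R(T_0)$ contains a string of kind $\sigma_1$ with probability at least $\xi^m/40$. Applying (∗) to $\mathcal R(T_0)$ yields a tuple $T_1$, and $(T_0,T_1)$ shows that $\sigma\in\mathcal S(m)$.

There are 16 shapes. Hence, with probability at least $1/5$, the pair of kinds of every neighbor lies in $\mathcal S(m)$, which implies (a). Property (b) fails with probability less than $1/5$. □

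*Proof of Theorem 3.1.* We give a nonuniform reduction from the problem of Lemma 3.2.

**Step 1: A strict trap.** Choose a trap with $\Phi(\hat x)<\alpha\Phi(\hat y)$. Add a small multiple of $\Phi_0$, and then a much smaller positive weight to every pattern. By (T1), (2.1), and (2.2), we obtain a template $\Phi$ with positive weights, and constants $\kappa>0$ and $d_0\in(0,1)$, such that $\Phi(\hat x)<\alpha\Phi(\hat y)$ and
$$\Phi(p)\le\Phi(\hat x)-\kappa\,d(p)\qquad\text{if $p$ is blind or }d(p)\le d_0.\tag{3.1}$$

For a set $\mathcal S$ of shapes, let $\Omega'(\mathcal S):=\{p\in\Omega(\mathcal S):d(p)\ge d_0/2\}$. This set is nonempty and compact. Call $\mathcal S$ *weak* if $\Phi<\Phi(\hat x)$ throughout $\Omega'(\mathcal S)$, and *strong* otherwise.

**Step 2: A tie.** Let $\mathcal S$ be strong. By (2.2) and continuity, there is $\theta\ge0$ such that the maximum of $\Psi:=\Phi+\theta\Phi_0$ over $\Omega'(\mathcal S)$ equals $\Psi(\hat x)$. Since $\Psi$ also satisfies (3.1), we have $\Psi\le\Psi(\hat x)$ on all of $\Omega(\mathcal S)$. Among the maximizers in $\Omega'(\mathcal S)$, let $p^*$ minimize
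$$h(p):=\sum_\tau|F_\tau(p)-F_\tau(\hat x)|.$$
By (2.2), $h(p^*)>0$. By (3.1), $p^*$ is not blind. Thus $p^*_{a^*0}\ne p^*_{a^*1}$ for some $a^*$, and $p^*\in\Omega_\sigma$ for some $\sigma\in\mathcal S$ with $\sigma_{a^*}=\mathsf F$.

Within $\Omega_\sigma$, the smaller of these two coordinates can be increased and the larger can be decreased. One of the corresponding partial derivatives of $\Psi$ at $p^*$ is therefore nonpositive, and the other is nonnegative. So some convex combination $\varphi:=\lambda_0\partial_{a^*0}\Psi+\lambda_1\partial_{a^*1}\Psi$ satisfies
$$\varphi(p^*)=0,\qquad(1-2a^*)\,\varphi(\hat x)\le-\kappa,\tag{3.2}$$
where the inequality comes from (3.1).

Define $g(\zeta,p)$ as follows. For every term $w_\tau F_\tau$ of $\Psi$, every $b\in\{0,1\}$, and every argument position of $\tau$ of type $a^*b$, replace that one argument by $\zeta$ and multiply by $\lambda_b$. Let $g$ be the sum of the results. By multilinearity,
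$$g(\zeta,p)=g(a^*,p)+(\zeta-a^*)\,\varphi(p).\tag{3.3}$$
Thus $g$ holds a variable at the value $a^*$ near $\hat x$, but leaves it free at $p^*$.

**Step 3: The variables.** Let $\eta>0$ be small, with $8\eta\le d_0$. The further conditions on $\eta$ will depend only on the objects of Steps 1 and 2 and on $\gamma$. As there are finitely many sets $\mathcal S$, one value of $\eta$ serves for all of them. Take $D$ from Lemma 3.3 and put $B:=2D^2$.

Let $m$ be a large even number, let $n:=2B^{16}m$, and let $x$ have $n/2$ zeros. The 17 sets $\mathcal S(B^jm)$, $0\le j\le16$, are nested. Each contains $(\mathsf 0,\mathsf 1)$, because $x\in N(x)$. Hence for some $m'=B^jm$ with $j\le15$,
$$\mathcal S:=\mathcal S(m')=\mathcal S(Bm').$$
We choose blocks of sizes $|V_1|=Dm'$ and $|V_0|=D^2m'$, bisect them by Lemma 3.3, and put $V:=V_0\cup V_1$. Then every $z\in N(x)$ satisfies
$$d(p(z))\le d_0\quad\text{or}\quad p(z)\text{ is within }4\eta\text{ of }\Omega'(\mathcal S).\tag{3.4}$$

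If $\mathcal S$ is weak, the blocks are arbitrary. If it is strong, take tuples $T_0,T_1$ that show $\sigma\in\mathcal S(Bm')$. Choose $V_a\subseteq T_a$, together with a set $J\subseteq T_{a^*}\setminus V_{a^*}$ of $m$ variables. If $\sigma_a=\mathsf M$, choose $V_a$ so that the mixed string has density within $\eta$ of $p^*_{a0}=p^*_{a1}$ on it, and let $z^\circ$ agree with that string. On a free block, any densities can be approximated once the bisection is fixed. We obtain a string $z^*$ on $V$ such that
$$\|p(z^*)-p^*\|\le8\eta,\ \text{ and every extension of $z^*$ to $V\cup J$ agrees there with some neighbor of }x.\tag{3.5}$$

The *blow-up* of a template spreads each weight $w_{(f,u,v)}$ uniformly over the constraints $f(z_{i_1},z_{i_2},\dots)$ with $i_j\in V_{u_jv_j}$. Its value at $z$ is the value of the template at $p(z)$. For now we allow repeated variables and irrational weights; Step 6 removes both. Let $\mu$ be the blow-up of the template with all weights 1. If each variable of $V_{ab}$ is given the *mass* $1/|V_{ab}|$, then $\mu(e)$ is the product of the masses of the arguments of $e$.

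In Steps 4 and 5 we assume that $\mathcal S$ is strong. Step 6 shows that it must be.

**Step 4: Isolating the tie.** Let $A(z)$ be the set of constraints on $V$ whose truth values under $z$ and $x$ differ. Then $\mu(A(z))=h(p(z))$. Let $\nu$ be half the smallest weight of $\Psi$, and put
$$W(z):=\Psi(p(z))-\Psi(\hat x)-\nu\,\mu\bigl(A(z)\setminus A(z^*)\bigr).$$

*Claim.* For every $\varepsilon>0$ there is $\omega_0>0$, independent of $m$ and $D$, with the following property. Suppose that $\eta\le\omega_0$, and that $z\in N(x)$ satisfies $d(p(z))>d_0$ and $W(z)\ge-\omega_0$. Then $\|p(z)-p^*\|\le\varepsilon$, possibly after complementing $z$ in the symmetric case.

To prove this, write $o(1)$ for quantities that tend to zero with $\omega_0$, uniformly in $m$, $D$, and $z$. By (3.4), $p(z)$ is within $4\eta$ of some $p'\in\Omega'(\mathcal S)$, so $\Psi(p(z))\le\Psi(\hat x)+o(1)$. The bound on $W(z)$ then gives
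$$\mu(A(z)\setminus A(z^*))=o(1)\qquad\text{and}\qquad\Psi(p')\ge\Psi(\hat x)-o(1).$$
By compactness, $p'$ is within $o(1)$ of a maximizer. The choice of $p^*$ and (3.5) now imply $h(p(z))\ge h(p(z^*))-o(1)$. Consequently,
$$\mu\bigl(A(z)\,\triangle\,A(z^*)\bigr)=2\mu\bigl(A(z)\setminus A(z^*)\bigr)+h(p(z^*))-h(p(z))=o(1).$$

Since $p^*$ is not blind, the zeros and the ones of $z^*$ each have total mass bounded away from zero. Among the variables with $z^*_i=a$, let $r_a$ be the fraction, by mass, with $z_i=1$. The constraints satisfied by $z^*$ but not by $z$ have $\mu$-weight at least a positive constant times $R(r_0,r_1)$. They all lie in $A(z)\triangle A(z^*)$. By Lemma 2.1(b), $z$ differs from $z^*$ on mass $o(1)$, possibly after complementing in the symmetric case. With (3.5), this proves the claim.

**Step 5: The reduction.** Let $(H,K)$ be an instance from Lemma 3.2 of encoding length at most $m$, and place its variables in $J$. Let $\pi_i$ be the fraction of its constraints that contain $i\in J$, so that $\sum_i\pi_i\le k$. Define
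$$L(z):=H(z)-H(x)+\frac2\kappa\sum_{i\in J}\pi_i\bigl(g(z_i,p(z))-g(a^*,\hat x)\bigr)-t\,h(p(z)),$$
where $t$ is fixed below. By (3.3),
$$L(z)=H(z)-H(x)+\frac2\kappa\,\varphi(p(z))\sum_{i\in J}\pi_i(z_i-a^*)+G(p(z)),$$
where
$$G(p):=\frac2\kappa\Bigl(\sum_{i\in J}\pi_i\Bigr)\bigl(g(a^*,p)-g(a^*,\hat x)\bigr)-t\,h(p).$$
Choose $t$ so that $G(p^*)=H(x)-K$. Since $h(p^*)>0$, this is possible with $|t|$ bounded by a constant.

Note that $G(\hat x)=0$ and $H(z)-H(x)\le\sum_i\pi_i|z_i-a^*|$. By (3.2), there is a constant $C$, independent of $\eta$, $m$, $H$, and $K$, such that $|t|\le C$ and, for all $z$, we have $|L(z)|\le C$ and
$$L(z)\le C\|p(z)-\hat x\|-\sum_{i\in J}\pi_i|z_i-a^*|,\tag{3.6}$$
$$|L(z)-(H(z)-K)|\le C\|p(z)-p^*\|.\tag{3.7}$$

Take $\omega_0$ from the claim for $\varepsilon=\gamma/(2C)$. Choose $\omega>0$ with $C\omega\le\min\{\omega_0/2,\kappa/2,\nu\}$. Finally, require $\eta\le\omega_0$ to be sufficiently small compared with $\omega\gamma$. Let
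$$\Delta(z):=W(z)+\omega L(z).$$

There are nonnegative weights $\tilde c$, of bounded total, with $\Delta(z)=\tilde c(z)-\tilde c(x)$. Indeed, $H(z)$, $\Psi(p(z))$, and $g(z_i,p(z))$ are nonnegative combinations of constraints. The indicator of $e\in A(z)$ equals $\pm(e(z)-e(x))$, with a sign that depends only on $e(x)$. The remaining terms therefore alter the weight of a constraint $e$ on $V$ by at most $(\nu+\omega|t|)\mu(e)\le2\nu\mu(e)$. This is at most its weight in the blow-up of $\Psi$.

If $\max H\ge K+\gamma$, then (3.5) provides a neighbor $z$ that extends $z^*$ and maximizes $H$. It has $W(z)\ge-O(\eta)$, so (3.7) gives
$$\Delta(z)\ge\omega\gamma/2.\tag{3.8}$$

Now suppose that $\max H\le K-\gamma$, and let $z\in N(x)$. In the symmetric case, $H$, $W$, and $L$ are invariant under complementation, so (3.6) and (3.7) may be applied to $z$ or to its complement. Put
$$\operatorname{dist}(z):=d(p(z))+\sum_{i\in J}\pi_i|z_i-a^*|,$$
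where in the symmetric case $z$ is first complemented if this brings its profile closer to $\hat x$. There are three cases.

1. If $d(p(z))\le d_0$, then (3.1) and (3.6) give $\Delta(z)\le-\min\{\kappa/2,\omega\}\operatorname{dist}(z)$.
2. If $W(z)<-\omega_0$, then $\Delta(z)\le-\omega_0/2$.
3. Otherwise, the claim and (3.7) give $L(z)\le-\gamma/2$, while (3.4) gives $W(z)\le O(\eta)$. Hence $\Delta(z)\le-\omega\gamma/4$.

Since $\operatorname{dist}(z)\le k+4$, there is a constant $\kappa'>0$ such that
$$\tilde c(z)-\tilde c(x)\le-\kappa'\operatorname{dist}(z)\qquad\text{for all }z\in N(x).\tag{3.9}$$

**Step 6: Conclusion.** If $\mathcal S$ is weak, let $\tilde c$ instead be the blow-up of $\Phi$, and let $J=\emptyset$. For small $\eta$, inequality (3.9) then follows from (3.1), (3.4), and the compactness of $\Omega'(\mathcal S)$.

In either case, obtain $c$ from $\tilde c$ by deleting the constraints that repeat a variable. Approximate the weights of the other constraints used in the construction to within $2^{-n}$ by nonnegative rationals. All constants are now fixed, each $V_{ab}$ has $\Theta(m)$ elements, and each nonzero $\pi_i$ is at least $1/m$. The total change on the constraints containing a variable $i$ is therefore $O(1/m^2)$ for $i\in V$, and $O(\pi_i/m)$ for $i\in J$.

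An assignment $z$ differs from $x$ on $O(m)\|p(z)-\hat x\|$ variables of $V$. Hence $c(z)=\tilde c(z)+O(1/m)$, and
$$c(z)-c(x)=\tilde c(z)-\tilde c(x)+O(\operatorname{dist}(z)/m).$$
For large $m$, (3.9) thus implies that $x$ is locally optimal for $c$.

If $\mathcal S$ were weak, this local optimum would have value $\Phi(\hat x)+O(1/m)$. An assignment that equals $b$ on each $V_{ab}$ has value $\Phi(\hat y)+O(1/m)$. This contradicts the locality ratio $\alpha$, so $\mathcal S$ is strong for all large even $m$.

Therefore $x$ is locally optimal if $\max H\le K-\gamma$. If $\max H\ge K+\gamma$, then by (3.8) some neighbor gains at least $\omega\gamma/4$. As the total weight is bounded, $x$ is then not a $\delta$-local optimum, for a constant $\delta>0$.

The weights $c$ can be computed from $(H,K)$ in polynomial time, given $x$, the sets $V_{ab}$ and $J$, the string $z^*$, and $O(n)$ bits of each constant. This advice depends only on $m$. An algorithm as in the theorem would therefore imply NP ⊆ P/poly. □

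Theorems 2.2 and 3.1 answer the question of the introduction.

**Corollary 3.4.** *Assume NP ⊄ P/poly. The supremum of the locality ratios of efficiently searchable neighborhood functions for MAX CSP($\Gamma$) is $\rho(\Gamma)$ if $\Gamma$ is hard, and 1 otherwise.*

In the second case, one simply takes $N(x)=\{0,1\}^n$.

## 4. Extensions and Variants

We first evaluate $\rho(\Gamma)$ for specific problems, and then vary the assumptions on the neighborhood and on the problem.

### 4.1. Explicit Ratios.

**Theorem 4.1.** *The values of $\rho(\Gamma)$ are those listed in Section 1. For MAX CUT, the value is attained by single flips. For MAX DICUT and MAX $k$SAT, it is attained by single flips together with the complement of the current assignment.*

*Proof.* For the upper bounds we exhibit traps.

For MAX CUT, give unit weight to edges between the pairs of types $(00,01)$, $(00,11)$, $(10,01)$, and $(10,11)$. Then
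$$\Phi=2-2(1-p_{00}-p_{10})(1-p_{01}-p_{11}).$$
This is at most $2=\Phi(\hat x)$ on blind profiles, its gradient vanishes at $\hat x$, and $\Phi(\hat y)=4$.

For MAX DICUT, take
$$\Phi=p_{01}(1-p_{10})+p_{01}(1-p_{00})+p_{11}(1-p_{10})+p_{10}(1-p_{01}).$$
On blind profiles it equals $1-(1-p_{00}-p_{10})^2$. Its gradient vanishes at $\hat x$, and $\Phi(\hat x)=1$, $\Phi(\hat y)=3$.

For the other problems, put $s:=(p_{00}+1-p_{11})/2$ and $t:=(p_{01}+1-p_{10})/2$. By choosing types and signs at random, a template can use literals that are true with probability $s$, $1-s$, $t$, $1-t$, or any average of these. Blind profiles have $s=t$. The profiles $\hat x$ and $\hat y$ correspond to $(s,t)=(0,0)$ and $(0,1)$. Condition (T2) holds if both partial derivatives are nonpositive at the origin. The following templates are therefore traps, where $r:=(1-s+t)/2$.

| Problem | $\Phi$ | $\Phi$ for $s=t$ | $\Phi(\hat x)$ | $\Phi(\hat y)$ |
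|---|---|---|---|---|
| $k$SAT | $t+(1-s)+[1-t(1-t)]$ | $2-t(1-t)$ | 2 | 3 |
| E2SAT | $1-r(1-r)$ | $3/4$ | 3/4 | 1 |
| E3AND | $3(1-s)^3+3t(1-s)^2+24t^2(1-s)+(1-t)^3$ | $4-t(3-5t)^2$ | 4 | 30 |

For the lower bounds, let $z$ arise from $x$ by flipping each variable independently with probability $t$. We give nonnegative multipliers such that, for every constraint $e$ and all $x,y$,
$$e(x)+\lambda\bigl(\mathbb E\,e(z)-e(x)\bigr)+\lambda_=\sum_{i:x_i=y_i}\bigl(e(x^i)-e(x)\bigr)+\lambda_{\ne}\sum_{i:x_i\ne y_i}\bigl(e(x^i)-e(x)\bigr)\ \ge\ \rho\,e(y),\tag{4.1}$$
where $\rho$ is the claimed value. This inequality depends only on the pattern of $e$. Summing it with the weights of a trap, and using (T1) and (T2), gives $\rho(\Gamma)\ge\rho$. Multipliers that are not mentioned below are zero.

- *MAX CUT.* Take $\lambda_==\lambda_{\ne}=1/4$. The left side is always $1/2$.
- *MAX E2SAT.* Take $\lambda=1$ and $t=1/2$. The left side is always $3/4$.
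- *MAX DICUT.* Take $\lambda=\lambda_{\ne}=1/3$ and $t=1$. If $e(x)=1$, the left side is $2/3$, less $1/3$ for each argument on which $x$ and $y$ differ. If $e(x)=0$, all terms are nonnegative. If also $e(y)=1$, then a counted flip or the complement satisfies $e$.
- *MAX $k$SAT.* Use the same multipliers as for MAX DICUT. If $e(x)=0$, all terms are nonnegative. If also $e(y)=1$, then both the complement and a counted flip satisfy $e$. If $e(x)=1$, at most one flip falsifies $e$. The complement and a counted flip both falsify it only if $e$ is a unit clause with $e(y)=0$.
- *MAX E3AND.* Take $\lambda=25/27$, $t=3/5$, and $\lambda_{\ne}=2/45$. If $e(y)=1$ and $x$ falsifies 0, 1, 2, or 3 literals, the left side is $2/15$, $2/15$, $2/15$, or $1/5$, respectively. If $e(y)=0$, it is nonnegative, since $3\lambda_{\ne}=2/15$.

For MAX CUT, (4.1) involves only flips. For MAX DICUT and MAX $k$SAT, it involves only flips and the complement. Summing it with the weights $c_e$ proves the statements on attainment. □

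### 4.2. Weaker Search Routines.

Orlin et al. (2004) considered two relaxations of neighborhood search. The routine TEST only decides whether $x$ is locally optimal. The routine $\delta$-IMPROVE either returns a better neighbor or asserts that $x$ is a $\delta$-local optimum. Each separates the two cases of Theorem 3.1.

**Corollary 4.2.** *Let $\Gamma$ be hard and assume NP ⊄ P/poly. If $N$ has a polynomial-time TEST routine, or a polynomial-time $\delta$-IMPROVE routine for each fixed $\delta>0$, then its locality ratio is at most $\rho(\Gamma)$.*

The running time may depend on $\delta$ arbitrarily.

### 4.3. Neighborhoods of Subexponential Size.

The proof of Theorem 3.1 uses the complexity assumption only in its last sentence. By (3.5), a locality ratio above $\rho(\Gamma)$ forces $|N(x)|\ge2^m$ for some $x$ with $n=O(m)$ variables, for every large even $m$. This gives an unconditional bound.

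**Corollary 4.3.** *If $\Gamma$ is hard and $\max_x|N(x)|=2^{o(n)}$, then the locality ratio of $N$ is at most $\rho(\Gamma)$.*

### 4.4. Vertex Cover.

For minimization problems, local search can fall much further behind approximation. Weighted VERTEX COVER has a 2-approximation algorithm, but a short argument rules out any comparable neighborhood. Here the neighborhood may depend on the graph, though not on the nonnegative vertex costs.

**Observation 4.4.** *Let $\varepsilon\in(0,1)$. Unless P = NP, no neighborhood function for weighted VERTEX COVER with a polynomial-time TEST routine guarantees that local optima in $n$-vertex graphs cost at most $n^{1-\varepsilon}$ times the optimum.*

*Proof.* Given a graph with vertex set $U$, add a vertex $v$ adjacent to all of $U$. Then $U$ is a cover, and every other cover has the form $(U\setminus I)\cup\{v\}$ with $I$ independent. Let $j$ be the largest $|I|$ among the neighbors of $U$, or 1 if no neighbor has $I\neq\emptyset$. With unit costs on $U$, the number $j$ is the least positive integer cost of $v$ that makes $U$ locally optimal. It can therefore be computed with TEST.

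Let $I^*\subseteq U$ be a maximum independent set. Assign cost 1 to the vertices of $I^*$, cost 0 to the rest of $U$, and cost $j$ to $v$. Then $U$ is locally optimal and costs $|I^*|$, while $(U\setminus I^*)\cup\{v\}$ costs $j$. Hence $j\le|I^*|\le(|U|+1)^{1-\varepsilon}j$. Estimating the independence number to within such a factor is NP-hard (Zuckerman 2007). □
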